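# Neyman's Principle in Adaptive Experiments: Inference without Design Stability under Random Enrollment and Masked Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a completely randomized experiment, the usual confidence interval, computed as if the units were an independent sample, is conservative for the finite-population average treatment effect (ATE). We ask whether this principle of Neyman extends to outcome-adaptive designs that satisfy no stability condition. Throughout, there are two arms, outcomes are bounded, units are enrolled in uniformly random order, and each arm receives a positive fraction of them.

Even then the principle can fail: an interval that is asymptotically exact under independent sampling can have coverage arbitrarily close to zero. We prove that two modifications restore it for every such design. First, outcomes are reported through a *mask*, which preserves the treatment effect and adds arbitrarily little variance. Second, the confidence set is enlarged to contain the difference in means plus or minus one standard error. Every procedure that is asymptotically valid under independent sampling then becomes valid for the finite population. Rank-preserving populations become least favorable, so critical values can be simulated by rerunning the design. For binary outcomes, every rerandomization test of Fisher's null becomes an asymptotically valid test of Neyman's null.

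The constant one in the underlying comparison is sharp. For continuous statistics and smooth designs with finitely many batches, such as clipped Thompson sampling, the mask can be omitted.

## 1 Introduction

Design-based inference faces a quantity that the data cannot identify: the variance of the individual treatment effects. Neyman [1] observed that, under complete randomization, this quantity only reduces the variance of the difference in means. One may therefore ignore it and use the formula for independent samples.

That argument concerns the variance of one asymptotically normal statistic. Sengupta, Khamaru, Ghosh and Dasgupta [2] develop conservative inference for adaptive experiments by imposing design stability, which restores a normal limit. But a design that reacts to borderline evidence, as Thompson sampling does, is generally not stable. Its estimators need not be normal, and the unidentified heterogeneity affects the assignments themselves. Simulation is not an immediate remedy, since rerunning the design requires the missing potential outcomes. In discussing simulation checks of stability, [2, Section 5.3] raises this difficulty and suggests that further conditions on the potential outcomes may be needed.

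We show that boundedness is enough when the enrollment order is random and the outcomes are lightly masked. Our contributions are as follows.

First, we prove a comparison theorem for the whole record of a two-arm experiment in which each arm receives a positive fraction of the units. Consider any event on which the difference in means is at least one standard error from the ATE. Asymptotically, increasing the heterogeneity cannot make that event more likely.

Second, we deduce that any confidence set valid under independent sampling is valid for the finite population once it contains this one-standard-error band.

Third, we justify simulation from a rank-preserving imputed population, for any test statistic and with the same proviso.

Finally, we show that the band in the comparison cannot be narrowed and that the mask cannot be dropped in general.

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 states the main results, Section 5 applies them, and Section 6 lists their limitations. All proofs are in the Supplementary Material.

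## 2 Related work

For nonadaptive experiments, the relation between finite-population and superpopulation variances is explained in [3]. Robins [4], for binary outcomes, and Aronow, Green and Lee [5] obtained sharp variance bounds from the rank-preserving coupling. Imbens and Menzel [6] built a bootstrap on that coupling, and our simulation method extends their idea to adaptive designs. Randomization tests of weak null hypotheses were justified for suitably studentized or prepivoted statistics in [7, 8]. These works do not treat assignments that depend on outcomes.

For adaptive experiments with a fixed enrollment order, Li and Zhao [9] prove design-based central limit theorems when the conditional variance concentrates. This covers the strongly stable designs of [2]. We do not use the weak-stability results of [2]: their proof relies on the claim that Cesàro limits multiply, which fails for $a_i=b_i=(-1)^i$. Design-based confidence sequences [10] avoid stability, at the cost of wider intervals.

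The superpopulation literature has stability results too [11], but it also offers methods for unstable designs. These include batchwise standardization [12], adaptive weighting [13, 14, 15] and conditional inference [16]. Such methods use a treatment effect that is constant over time, so they can be biased under a fixed order [9]. Random enrollment removes systematic time trends. It leaves a different problem, familiar from card guessing with feedback [17]: the past reveals something about the units that remain.

Our proof uses two known ideas. The assignment rule factors out of the likelihood [18], and averaging over a smooth distribution of parameters removes its first-order effect [19]. We average only over nuisance directions, and the average is generated by the experimenter. The mask is a form of randomized response [20]. Noise has also been used to reduce the bias of adaptive sampling [21]. Our mask, in contrast, leaves the design free to react to effects of order $N^{-1/2}$.

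## 3 Problem Description

A *population* consists of $N$ fixed pairs $(Y_j(0),Y_j(1))\in[0,1]^2$. Write

$$
\tau_j=Y_j(1)-Y_j(0),\qquad \bar\tau=\frac1N\sum_{j=1}^N\tau_j,\qquad S^2=\frac1N\sum_{j=1}^N(\tau_j-\bar\tau)^2,
$$

and let $F_\ell$ be the distribution function of the values $Y_j(\ell)$.

**Definition 1 (Rank preservation).** A population is *rank-preserving* if its units can be ordered so that both potential outcomes are nondecreasing. The *sorted version* of a population pairs the order statistics of its two columns.

Sorting leaves $F_0$, $F_1$ and $\bar\tau$ unchanged. By the rearrangement inequality, it does not increase $S^2$. The generalized treatment effect homogeneity of [2], with a nonnegative slope, is a special case of rank preservation.

Let $I_i$ be the index of the $i$th enrolled unit. Under *random order*, $(I_1,\dots,I_N)$ is a uniform permutation. An experimenter with a list of units can enforce this. It also holds, conditionally on the sample, whenever arrivals are exchangeable. For comparison we use *sampling with replacement*, in which the $I_i$ are independent and uniform and each draw is treated as a new unit. An *experiment* is a population together with one of these schemes. Its *correction* is

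$$
h=S^2\ \text{ under random order},\qquad h=0\ \text{ with replacement}.
$$

Let $K_i\in\{0,1\}$ be the assignment of the $i$th enrolled unit.

**Definition 2 (Mask).** Fix an integer $J\ge1$ and $\eta\in(0,1/2]$. Let $\Omega$ be the polytope of pairs $\omega=(\omega_0,\omega_1)$ of distributions on $\{0,1/J,\dots,1\}$ with equal means. Before the experiment, $\omega$ is drawn uniformly from $\Omega$ and kept secret. The *report* $Z_i$ is generated with fresh randomness as follows.

- With probability $1-\eta$, round $Y_{I_i}(K_i)$ at random to an adjacent grid point, preserving its mean.
- With probability $\eta$, draw $Z_i$ from $\omega_{K_i}$.

For binary outcomes take $J=1$. The mask then replaces a fraction $\eta$ of the outcomes by tosses of a coin with a secret bias. In general,

$$
\frac{Z_i}{1-\eta}=Y_{I_i}(K_i)+b(\omega)+e_i, \tag{1}
$$

where $b(\omega)$ is common to both arms, and $e_i$ has conditional mean zero and conditional variance at most $4\eta+J^{-2}$.

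A *design* treats the $i$th unit with probability

$$
p_i=p_i(K_1,Z_1,\dots,K_{i-1},Z_{i-1}).
$$

These functions are arbitrary and may even be tailored to the population. They do not see the indices $I_i$. The *transcript* is $x=(K_i,Z_i)_{i\le N}$.

Let $N_\ell$, $\bar Z_\ell$ and $\hat\sigma_\ell^2$ be the number, mean and empirical variance of the reports in arm $\ell$. The difference in means and Neyman's variance estimate are

$$
\hat\tau=\frac{\bar Z_1-\bar Z_0}{1-\eta},\qquad
\hat V=\frac{N}{(1-\eta)^2}\left(\frac{\hat\sigma_0^2}{N_0}+\frac{\hat\sigma_1^2}{N_1}\right).
$$

Both are set to zero if an arm is empty. The *one-standard-error band* is

$$
B_N=\Big[\hat\tau-\sqrt{\hat V/N},\ \hat\tau+\sqrt{\hat V/N}\Big].
$$

For an *unmasked* experiment we use the same notation with $Z_i=Y_{I_i}(K_i)$ and $\eta=0$.

## 4 Main Results

We place one condition on the design.

**Assumption 1.** There is $\delta>0$ such that either $p_i\in[\delta,1-\delta]$ at every history, or each arm receives at least $\delta N$ units on every path.

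Unless stated otherwise, outcomes are masked and $\delta,\eta,J$ are fixed. Populations and designs may vary arbitrarily with $N$. Events and procedures based on the transcript may use independent auxiliary randomness.

### 4.1 The comparison theorem

**Theorem 1.** *Run a design satisfying Assumption 1 in two experiments, with transcript laws $P,P'$ and corrections $h,h'$. Suppose that the populations have the same ATE $\bar\tau$ and that $\int_0^1|F_\ell-F'_\ell|\to0$ for $\ell=0,1$.*

*(a) If $h\ge h'$, then for every $c\in(0,1]$ and every sequence of events $A_N$ based on the transcript,*

$$
P\Big(A_N\cap\big\{N(\hat\tau-\bar\tau)^2\ge c^2(\hat V-h')\big\}\Big)\le c^{-1}P'(A_N)+o(1).
$$

*In particular,*

$$
P\big(A_N\cap\{\bar\tau\notin B_N\}\big)\le P'(A_N)+o(1). \tag{2}
$$

*(b) If $h-h'\to0$, then $\|P-P'\|_{\mathrm{TV}}\to0$.*

When $P$ is a random-order experiment, two choices of $P'$ always qualify for (a). One samples the same population with replacement. The other enrolls its sorted version in random order.

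The theorem rests on a likelihood ratio that is the same for every design. Write $\phi(\cdot\,;v)$ for the centered normal density with variance, or covariance matrix, $v$.

**Lemma 1.** *In the setting of Theorem 1, with no relation assumed between $h$ and $h'$, put*

$$
u=\sqrt N(\hat\tau-\bar\tau),\qquad L=\frac{\phi(u;\hat V-h)}{\phi(u;\hat V-h')}.
$$

*For every $\varepsilon>0$ there are a constant $C=C(\varepsilon,\delta,\eta,J)$ and sets $\mathcal X_N$ of transcripts with $\liminf P(\mathcal X_N)\ge1-\varepsilon$ such that the following hold. For large $N$, on $\mathcal X_N$ we have $|u|\le C$ and $\hat V-h,\ \hat V-h'\in[1/C,C]$. Uniformly over functions $g$ of the transcript with values in $[0,1]$,*

$$
E[g]\le E'[\,gL\,\mathbf 1_{\mathcal X_N}]+\varepsilon+o(1). \tag{3}
$$

**Remark 1.** The lemma does not assert that $u$ is normal. It describes only the ratio of the two laws. Of two centered normal densities, the narrower lies below the wider at every point beyond one standard deviation of the wider. This gives (2). The proofs are in Sections S1.1 and S2.1.

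### 4.2 Confidence sets

Let $C_N$ be a confidence set computed from the transcript. We call it *valid under independent sampling* if it has the following property. Suppose that the reports in arm $\ell$ are independent draws from a distribution on the grid with mean $m_\ell$. The distributions may vary with $N$, but their probabilities stay bounded away from zero. Then the lower limiting coverage of $(m_1-m_0)/(1-\eta)$ is at least $1-\alpha$.

**Theorem 2.** *Let the design satisfy Assumption 1. Suppose that, for this design, either*

*(i) $C_N$ is valid under independent sampling, or*

*(ii) $C_N$ has lower limiting coverage at least $1-\alpha$ for every sequence of rank-preserving populations in random order.*

*Then, for every sequence of populations in random order,*

$$
\liminf_{N\to\infty}P(\bar\tau\in C_N\cup B_N)\ge1-\alpha .
$$

Thus, among sets that contain $B_N$, validity for all populations is equivalent to validity for rank-preserving ones. See Section S1.2 for the proof.

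Condition (ii) suggests calibration by simulation. After the experiment, let $\hat F_\ell$ be the empirical distribution function of the actual outcomes in arm $\ell$. Form the rank-preserving population

$$
\hat Y_j(\ell)=N\int_{(j-1)/N}^{j/N}\hat F_\ell^{-1}(v)\,dv ,
$$

and denote its ATE and effect variance by $\tilde\tau$ and $\hat S^2$.

For a candidate value $t\in[-1,1]$, move every pair $(\hat Y_j(0),\hat Y_j(1))$ the same fraction of the way toward $(0,1)$ if $t>\tilde\tau$, or toward $(1,0)$ if $t<\tilde\tau$, so that the ATE becomes $t$. Let $\hat P_t$ be the transcript law for this population, with a fresh random order and a fresh mask. Simulating it requires only the ability to run the design.

Let $W_t$ be any prespecified statistic of the transcript, with observed value $w_t$. With $U$ an independent uniform variable, define

$$
\hat p(t)=\hat P_t(W_t>w_t)+U\hat P_t(W_t=w_t),
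$$

$$
\hat C_N=\{t:\hat p(t)>\alpha\}\ \cup\ \{t:N(\hat\tau-t)^2\le\hat V-\hat S^2\}.
$$

**Theorem 3.** *Under Assumption 1, for every $\alpha\in(0,1)$ and every sequence of populations in random order,*

$$
\liminf_{N\to\infty} P(\bar\tau\in\hat C_N)\ge1-\alpha .
$$

*If the populations are rank-preserving, then $P(\hat p(\bar\tau)>\alpha)\to1-\alpha$. For the Wald ratio $W_t=\sqrt N|\hat\tau-t|/\hat V^{1/2}$, the diameter of $\hat C_N$ is $O_P(N^{-1/2})$.*

For the Wald ratio, it is therefore enough to replace the normal critical value by the larger of one and the simulated critical value. The proof is in Section S1.3.

**Remark 2.** Statements that hold for all sequences hold uniformly. A diagonal argument therefore allows $\eta\to0$ and $J\to\infty$ sufficiently slowly in the coverage statement of Theorem 3, and in Theorem 1(a) with either of the two choices of $P'$ above. By (1), the variance added by the mask then vanishes.

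### 4.3 Limits of the principle

For an experiment with $T$ batches, let $D_k$ be the difference in means in batch $k$, and let $s_k$ be its Neyman standard error. The *batched interval*, which is that of [12] with separate arm variances, is

$$
\Big\{t:\ \Big|\sum_k (D_k-t)/s_k\Big|\le z_{1-\alpha/2}\sqrt T\Big\}. \tag{4}
$$

Suppose that $T$ is fixed, both arms grow in every batch, and the arm variances are bounded away from zero. Under independent sampling, the central limit theorem applied conditionally to each batch shows that (4) has limiting coverage $1-\alpha$.

**Theorem 4.** *(a) For every $c\in(0,1)$, there are a design satisfying Assumption 1, populations, and events $A_N\subset\{N(\hat\tau-\bar\tau)^2\ge c^2\hat V\}$ such that*

$$
\liminf_{N\to\infty}\{P(A_N)-P'(A_N)\}>0,
$$

*where $P$ uses random order and $P'$ samples with replacement.*

*(b) For every $\varepsilon>0$ and $\alpha\in(0,1)$, there are an unmasked design satisfying Assumption 1, with a fixed number of growing batches of unequal sizes, and rank-preserving populations with outcomes in $\{0,\frac12,1\}$, with the following property. Under random order, the upper limiting coverage of (4) is below $\varepsilon$, and that of its union with $B_N$ is below $0.71$.*

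**Remark 3.** The design in (b) exploits the exact response rate of the population. It can tell when the remaining units benefit more than average, and it makes those batches more precise. The secret $\omega$ prevents this use of exact knowledge. The construction is in Section S1.4.

## 5 Some illustrative applications

### 5.1 Response-adaptive coins with binary outcomes

The doubly adaptive biased coin [22] and the efficient randomized-adaptive design [23] update their probabilities after every outcome. Once clipped to $[\delta,1-\delta]$, both satisfy Assumption 1, whatever their target allocation.

Such trials can be analyzed by rerandomization [24]. One holds $Z_1,\dots,Z_N$ fixed, reruns the design on this sequence, and computes the upper-tail p-value of a chosen statistic. This tests Fisher's null, that every $\tau_j$ is zero. It also gives a test of Neyman's null, $\bar\tau=0$.

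**Corollary 1.** *Let the outcomes be binary, let $J=1$, and let Assumption 1 hold. For any statistic, reject when the rerandomization p-value is at most $\alpha$ and $0\notin B_N$. This test has level at most $\alpha$ under Fisher's null, for every $N$ and every enrollment order. Under random order, it has asymptotic level at most $\alpha$ under Neyman's null.*

The statistic need not be studentized or asymptotically pivotal. See Section S1.5 for the proof.

### 5.2 Batched Thompson sampling without a mask

Consider a fixed number $T$ of equal batches. Within batch $k$, units are treated independently with probability $\pi_k\in[\delta,1-\delta]$.

The *summary* of a set of units consists of $\sqrt N$ times its difference in means, its two within-arm variances, and its treated fraction. Let $H_k$ list the summaries of batches $1,\dots,k$ and of their initial unions. We call the design *smooth* if $\pi_1$ is constant and each $\pi_{k+1}$ is a fixed uniformly continuous function of $H_k$.

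Clipped Gaussian Thompson sampling is an example. It sets $\pi_{k+1}$ to $\Phi$ of the current Wald statistic, clipped to $[\delta,1-\delta]$, with variances and treated fractions truncated away from their extreme values. At $\bar\tau=0$, the probability $\pi_2$ typically remains random in the limit, so the design is not strongly stable.

**Lemma 2.** *Let the design be smooth, and let $\eta\to0$ and $J\to\infty$. Compute masked summaries from $Z_i/(1-\eta)$. Under either sampling scheme, the masked and unmasked experiments can be coupled so that their vectors $H_T$ differ by $o_P(1)$.*

Let $H_T^\circ$ be $H_T$ with $\sqrt N\bar\tau$ subtracted from each scaled difference.

**Corollary 2.** *Run a smooth design without a mask, in random order, on populations whose arm variances are bounded away from zero. Let $P'$ be the unmasked law under sampling with replacement, or under random order of the sorted population. For every fixed continuous function $W$ of $H_T^\circ$, every $w$ and every $\varepsilon>0$,*

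$$
P(W>w,\ \bar\tau\notin B_N)\le P'(W>w-\varepsilon)+o(1).
$$

*In particular, the union of (4) with $B_N$ has lower limiting coverage at least $1-\alpha$.*

The proofs are in Sections S2.2 and S1.5.

## 6 Discussion

Neyman's principle is usually stated as an inequality between variances. Under random enrollment and masking, it extends to an inequality between the probabilities of arbitrary events outside a band of one standard error. In this form it needs neither a normal limit nor design stability.

The results do not cover a fixed enrollment order, which is the setting of [2, 9]. They are asymptotic, and we give no rate. The proof needs $\eta\sqrt N$ to be large, so a very light mask may require a very large experiment. We have removed the mask only for smooth batched designs. Extending that step to natural unit-by-unit rules remains open, as do covariate-dependent assignment and simultaneous inference for several arms.

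# Supplementary Material

We use two classical facts.

*Neyman's formula* [1]. Draw disjoint random groups of sizes $n_0,n_1$ from $r$ units with arm variances $S_0^2,S_1^2$ and effect variance $S^2$, all with divisor $r$. The difference in means is unbiased and has variance

$$
\frac r{r-1}\left(\frac{S_0^2}{n_0}+\frac{S_1^2}{n_1}-\frac{S^2}{r}\right). \tag{5}
$$

*Hájek's theorem* [25]. Take a simple random sample of uniformly bounded scores, with sampling fraction bounded away from zero and one. If $N^{-1/2}$ times the centered sample total has variance tending to $v\ge0$, then it converges in law to $\mathcal N(0,v)$.

We identify a distribution on the grid with its probabilities at the $J$ nonzero points, so a pair of distributions is a vector in $\mathbb R^{2J}$. We use the following notation.

- $\rho(y)$ is the law of the random rounding of $y$. It is a Lipschitz function of $y$.
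- $\bar\rho$ is the pair of population averages of $\rho(Y_j(0))$ and $\rho(Y_j(1))$.
- $q(\omega)=(1-\eta)\bar\rho+\eta\omega$.
- $\hat f$ is the pair of empirical distributions of the reports, and $\xi=\sqrt N\{\hat f-q(\omega)\}$.
- $\lambda$ is the vector with $\lambda^\top f=\{\operatorname{mean}(f_1)-\operatorname{mean}(f_0)\}/(1-\eta)$.
- $\Omega_\gamma$ is the set of $\omega\in\Omega$ whose $2J+2$ probabilities are all at least $\gamma$.

Then $\lambda^\top q(\omega)=\bar\tau$ and $\lambda^\top\xi=u$. The polytope $\Omega$ has nonempty interior in the hyperplane $\lambda^\perp$, and $P(\omega\in\Omega_\gamma)\to1$ as $\gamma\downarrow0$.

By Assumption 1 and Chebyshev's inequality for $\sum_i(K_i-p_i)$, both arms contain at least $\delta N/2$ units with probability tending to one.

## S1 Proofs of Theorems

### S1.1 Proof of Theorem 1 (Comparison)

Fix $\varepsilon>0$ and apply Lemma 1. On $\mathcal X_N$ put

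$$
y=\frac{\hat V-h'}{\hat V-h},\qquad \zeta^2=\frac{u^2}{\hat V-h'},\qquad\text{so that}\qquad L^2=y\,e^{-(y-1)\zeta^2}.
$$

In case (a), $y\ge1$. If $\zeta^2\ge c^2$, then

$$
L^2\le\frac{y}{1+(y-1)c^2}\le\frac1{c^2}.
$$

In (3), take $g$ to be the conditional probability, given the transcript, of the event on the left of (a). This bounds its probability by $c^{-1}P'(A_N)+\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, (a) follows. Inequality (2) follows with $c=1$, because $h'\ge0$.

In case (b), $L\to1$ uniformly on $\mathcal X_N$. Hence $\sup_g(E g-E'g)\le\varepsilon+o(1)$ for every $\varepsilon>0$. ∎

### S1.2 Proof of Theorem 2 (Transfer of validity)

Apply (2) with $A_N=\{\bar\tau\notin C_N\}$. It suffices to choose $P'$ with $\limsup P'(A_N)\le\alpha$.

Under (ii), use the sorted population. Under (i), use sampling with replacement. Given $\omega$, the reports are then independent draws from the two components of $q(\omega)$, and $\lambda^\top q(\omega)=\bar\tau$. For almost every $\omega$, their probabilities are bounded away from zero. Thus $\limsup P'(A_N\mid\omega)\le\alpha$, and Fatou's lemma completes the proof. ∎

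### S1.3 Proof of Theorem 3 (Simulation)

Let $P'$ be the law for the sorted population in random order, with correction $h'\le h$. Measure the distance between two populations by

$$
\frac1N\sum_{j,\ell}|Y_j(\ell)-Y'_j(\ell)|.
$$

**Consistency of the simulated law.** Apply Lemma 3 below with scores $\mathbf 1\{Y_j(\ell)\le y\}$ and weights $\mathbf 1\{K_i=\ell\}$, and integrate over $y$. This gives $\int|\hat F_\ell-F_\ell|\to0$ in probability.

That integral equals the $L^1$ distance between the quantile functions. Hence the distance from $\hat Y$ to the sorted population tends to zero in probability. In particular, $\tilde\tau-\bar\tau\to0$ and $\hat S^2-h'\to0$. The adjustment to $t=\bar\tau$ moves $\hat Y$ by the distance $|\tilde\tau-\bar\tau|$.

Theorem 1(b) holds for every sequence of pairs of populations with equal ATEs and vanishing distance. It therefore holds uniformly over such pairs within any vanishing distance. Consequently,

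$$
\|\hat P_{\bar\tau}-P'\|_{\mathrm{TV}}\to0\quad\text{in probability}.
$$

Let $p'$ be the p-value computed from $P'$ in place of $\hat P_{\bar\tau}$. It is a function of the transcript and $U$, and it is uniform under $P'$. Moreover, $\hat p(\bar\tau)-p'\to0$ in probability.

**Coverage.** Fix $c<1$ and $\varepsilon>0$. By Lemma 1, $\hat V-h'$ is bounded away from zero in probability, so $(\hat V-\hat S^2)/(\hat V-h')\to1$. Theorem 1(a) gives

$$
P(\bar\tau\notin\hat C_N)\le P\big(p'\le\alpha+\varepsilon,\ u^2\ge c^2(\hat V-h')\big)+o(1)\le\frac{\alpha+\varepsilon}{c}+o(1).
$$

Let $c\uparrow1$ and $\varepsilon\downarrow0$. If the population is rank-preserving, then $P=P'$, and $\hat p(\bar\tau)$ is asymptotically uniform.

**Diameter.** Apply Lemma 1 with two identical experiments and $\varepsilon=\alpha/2$. It gives a constant $C_1$ such that $\hat P_t(W_t\ge C_1)<\alpha$ for all large $N$, uniformly in $t$ and in the imputed population. Every $t\in\hat C_N$ therefore satisfies $|\hat\tau-t|\le\max(C_1,1)\sqrt{\hat V/N}$. Finally, $\hat V=O_P(1)$. ∎

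### S1.4 Proof of Theorem 4 (Limits)

**Part (a).** Choose $c<c_1<1$ and $0<\kappa<1-c_1^2$. Use independent fair coins, and binary populations with both means tending to $1/2$ and $S^2\to\kappa$.

Condition on an interior $\omega$. Then $\hat V$ converges in probability to some $V(\omega)\ge1$. By Lemma 4 below, $\zeta=u/\hat V^{1/2}$ converges to $\mathcal N(0,1)$ under $P'$ and to $\mathcal N(0,1/y)$ under $P$, where

$$
1<y=\frac{V(\omega)}{V(\omega)-\kappa}<c_1^{-2}.
$$

Since $\log y\ge(y-1)/y>(y-1)c_1^2$, the density under $P$ exceeds that under $P'$ throughout $|\zeta|\le c_1$. Take $A_N=\{c\le|\zeta|\le c_1\}$ and integrate over $\omega$.

**Part (b).** Let $N$ be even. Set $Y_j(1)=a_j$ and $Y_j(0)=a_j/2$, where half of the $a_j$ are zero and half are one. Then

$$
\bar\tau=\tfrac14,\qquad S_1^2=\tfrac14,\qquad S_0^2=S^2=\tfrac1{16}.
$$

Fix an integer $M$, and put $r_k=10\lfloor N^{1/4}\rfloor\,2^{M+1-k}$ for $1\le k\le M+1$. There are $M+2$ batches.

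- Batch $0$ has $N-r_1$ units, half of them treated.
- For $1\le k\le M$, batch $k$ has $r_k/2$ units. It treats the fraction $\pi_k=1/2$ if fewer than half of all earlier outcomes were positive, and $\pi_k=1/10$ otherwise.
- Batch $M+1$ has the last $r_{M+1}$ units, half of them treated.

Within each batch the treated units come first. For large $N$, each arm receives at least $N/3$ units.

Let $\bar a_k$ be the mean of $a_j$ over the $r_k$ units remaining before batch $k$. Put $G_k=2\sqrt{r_k}(\bar a_k-\frac12)$. An outcome is positive exactly when $a_j=1$, so $\pi_k=1/2$ exactly when $G_k>0$.

Since $r_1=o(\sqrt N)$, the last $r_1$ units are within $o(1)$ in total variation of an independent sample. Hence $(G_1,\dots,G_M)$ converges to a segment of the centered stationary Gaussian sequence with covariances $2^{-|j-k|/2}$.

Write

$$
v(p)=\frac1{4p}+\frac1{16(1-p)} .
$$

For $1\le k\le M$, we have $s_k^2=\{2v(\pi_k)/r_k\}(1+o_P(1))$. We may replace $s_k^2$ by its leading term, and similarly in the two end batches. Given the past, $(D_k-\bar\tau)/s_k$ then has variance at most $2$, by (5), and mean $\psi(G_k)$, where

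$$
\psi(g)=\frac{\max(g,0)}{\sqrt{32\,v(1/2)}}+\frac{\min(g,0)}{\sqrt{32\,v(1/10)}} .
$$

The two end batches have standardized second moments at most $2$. Thus the sum in (4), at $t=\bar\tau$, equals

$$
\sum_{k=1}^M\psi(G_k)+R_M+o_P(1),\qquad E R_M^2=O(M).
$$

Because $v(1/2)<v(1/10)$, the function $\psi$ has positive mean under the standard normal law. Let $N\to\infty$ and then $M\to\infty$. By the ergodic theorem, the sum divided by $M$ tends in probability to a positive constant. The threshold in (4) is of order $\sqrt M$, so the coverage tends to zero.

The last $r_1=o(\sqrt N)$ units do not affect the limits of $u$ and $\hat V$. By (5) and Hájek's theorem, $u\Rightarrow\mathcal N(0,9/16)$ and $\hat V\to5/8$. The coverage of $B_N$ therefore tends to $2\Phi(\sqrt{10/9})-1<0.709$. A sufficiently large $M$ gives both claims. ∎

### S1.5 Proofs of Corollaries 1 and 2

**Corollary 1.** When $J=1$, we have $\omega_0=\omega_1$. Under Fisher's null, the law of a report therefore does not depend on its assignment, and the whole report sequence can be generated before the design is run. Conditionally on that sequence, the rerandomization p-value is valid.

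If $\bar\tau=0$, the sorted version of a binary population satisfies Fisher's null. Apply (2) with this $P'$, taking $A_N$ to be the event that the p-value is at most $\alpha$. ∎

**Corollary 2.** Fix $c<1$, and let $\eta\to0$ and $J\to\infty$ slowly enough for Remark 2 to apply. Mark masked quantities with a tilde.

By Lemma 3, $H_T^\circ$ is tight and $\hat V$ is bounded away from zero with probability tending to one. By Lemma 2, masking changes $W$, $u$ and $\hat V$ by $o_P(1)$. Therefore

$$
\begin{aligned}
P(W>w,\ \bar\tau\notin B_N)
&\le P\big(\tilde W>w-\varepsilon/2,\ \tilde u^2\ge c^2\tilde V\big)+o(1)\\
&\le c^{-1}P'(\tilde W>w-\varepsilon/2)+o(1)\\
&\le c^{-1}P'(W>w-\varepsilon)+o(1).
\end{aligned}
$$

Let $c\uparrow1$.

With probability tending to one, the absolute standardized sum in (4) at $t=\bar\tau$ agrees with a fixed continuous function of $H_T^\circ$. Under sampling with replacement, it converges to the absolute value of a standard normal variable. Take $w=z_{1-\alpha/2}$ and let $\varepsilon\downarrow0$. ∎

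## S2 Proofs of Lemmas

### S2.1 Proof of Lemma 1

**Factoring out the design.** For a transcript $x=(k_i,z_i)_{i\le N}$, let

$$
d(x)=\prod_i p_i^{k_i}(1-p_i)^{1-k_i}.
$$

Given $\omega$, generate in advance a potential report $Z_i(\ell)$ for each position and each arm. The pairs $(Z_i(0),Z_i(1))$ are exchangeable and are independent of the design's random seeds. Hence

$$
P(x\mid\omega)=d(x)\,P\{Z_i(k_i)=z_i\text{ for all }i\mid\omega\}
=\frac{d(x)}{m(x)}\,P_n(\hat f\mid\omega). \tag{6}
$$

Here $n=(n_0,n_1)$ gives the arm sizes in $x$, and $P_n$ refers to a fixed allocation with those sizes. The integer $m(x)$ counts the report sequences that give the same $\hat f$ under the assignments of $x$. Neither $d(x)$ nor $m(x)$ depends on the population or the sampling scheme.

**A likely event.** Fix an arm $\ell$ and a grid point $z$. Let $a_j$ be the probability, given $\omega$, that unit $j$ reports $z$ under arm $\ell$. Split

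$$
\mathbf 1\{Z_i=z\}-q_{\ell,z}(\omega)=\big[\mathbf 1\{Z_i=z\}-a_{I_i}\big]+\big[a_{I_i}-\bar a\big],
$$

and sum over the positions with $K_i=\ell$. The first terms are martingale differences, and Lemma 3 applies to the second. Thus

$$
E\big|N_\ell\{\hat f_{\ell,z}-q_{\ell,z}(\omega)\}\big|\le4\sqrt N .
$$

We can therefore choose $\gamma>0$ and $R<\infty$, depending only on $\varepsilon,\delta,\eta,J$, so that

$$
\mathcal E=\{\omega\in\Omega_{2\gamma},\ |\xi|\le R,\ \min(N_0,N_1)\ge\delta N/2\}
$$

has $P$-probability at least $1-\varepsilon-o(1)$.

Let $\mathcal X_N$ consist of the transcripts $x$ for which $(x,\omega^*)\in\mathcal E$ for some $\omega^*$. Fix one such $\omega^*$ for each $x$, and call the corresponding vector $\xi^*$. On $\mathcal X_N$ we have $|u|\le|\lambda|R$. All error terms below are uniform over $\mathcal X_N$.

**Upper bound under $P$.** For fixed $x$, the map $\omega\mapsto\xi$ sends $\lambda^\perp$ onto the hyperplane $\{\xi:\lambda^\top\xi=u\}$ and multiplies distances by $\eta\sqrt N$. For every positive definite $\Gamma$, integration with respect to surface measure gives

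$$
\int_{\lambda^\top\xi=u}\phi(\xi;\Gamma)\,d\xi=|\lambda|\,\phi(u;\lambda^\top\Gamma\lambda). \tag{7}
$$

Define the factor

$$
\Lambda(x)=\frac{d(x)}{m(x)}\left(\frac N{n_0n_1}\right)^{J}\frac{|\lambda|}{\operatorname{vol}(\Omega)\,(\eta\sqrt N)^{2J-1}},
$$

which is the same in both experiments.

Insert Lemma 4 into (6), and integrate over those $\omega$ with $(x,\omega)\in\mathcal E$. They lie within $O(N^{-1/2})$ of $\omega^*$, so we may replace $\Gamma(n,\omega)$ by $\Gamma(n,\omega^*)$. The range of $\xi$ is bounded, so the uniform error in Lemma 4 integrates to $o(1)$. Extending the Gaussian integral to the whole hyperplane and using (7), we obtain

$$
P(\{x\}\cap\mathcal E)\le\Lambda(x)\{\phi(u;\hat V-h)+o(1)\}. \tag{8}
$$

**Lower bound under $P'$.** Since $\rho$ is Lipschitz, the assumption on the margins gives $\bar\rho-\bar\rho'\to0$. Put

$$
\omega'=\omega^*+\frac{1-\eta}{\eta}(\bar\rho-\bar\rho').
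$$

The two ATEs are equal, so $\omega'\in\lambda^\perp$. Also $q'(\omega')=q(\omega^*)$.

Fix $R'\ge R$. Every $\xi$ with $\lambda^\top\xi=u$ and $|\xi|\le R'$ equals $\sqrt N\{\hat f-q'(\omega)\}$ for

$$
\omega=\omega'+\frac{\xi^*-\xi}{\eta\sqrt N},
$$

and this $\omega$ lies in $\Omega_\gamma$ for large $N$. Integrating (6) for $P'$ over these values gives

$$
P'(x)\ge\Lambda(x)\left\{\frac1{|\lambda|}\int_{\lambda^\top\xi=u,\ |\xi|\le R'}\phi\big(\xi;\Gamma'(n,\omega')\big)\,d\xi-o(1)\right\}.
$$

The eigenvalue bounds of Lemma 4 make the omitted Gaussian tail uniformly small as $R'\to\infty$. Consequently,

$$
P'(x)\ge\Lambda(x)\{\phi(u;\hat V-h')-o(1)\}. \tag{9}
$$

**Conclusion.** By Lemma 4 at $\omega^*$ and $\omega'$, both $\hat V-h$ and $\hat V-h'$ lie in a fixed compact subset of $(0,\infty)$. Since $u$ is bounded, the normal densities in (8) and (9) are bounded above and away from zero. Hence

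$$
P(\{x\}\cap\mathcal E)\le\{L(x)+o(1)\}\,P'(x),\qquad x\in\mathcal X_N .
$$

Multiply by $g(x)$, sum over $\mathcal X_N$, and add $P(\mathcal E^c)$. This proves (3). ∎

### S2.2 Proof of Lemma 2

Use the same enrolled units in both experiments. Use also the same uniform variables $U_i$, treating a unit of batch $k$ when $U_i\le\pi_k$. Mark masked quantities with a tilde, and let $\mu_\ell$ be the population mean in arm $\ell$.

We argue by induction on $k$. Suppose that $\pi_j-\tilde\pi_j\to0$ in probability for all $j\le k$, as is true for $k=1$. Over the first $k$ batches, $\max_iE(K_i-\tilde K_i)^2\to0$. The arm sizes in each batch therefore differ by $o_P(N)$. Lemma 3 gives, for each of these batches,

$$
\sum_i(K_i-\tilde K_i)\{Y_{I_i}(\ell)-\mu_\ell\}=o_P(\sqrt N).
$$

The errors $e_i$ in (1) are martingale differences with vanishing variance. Their sum over each arm of each batch is $o_P(\sqrt N)$, and the sum of their squares is $o_P(N)$.

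The centered arm totals are $O_P(\sqrt N)$ by Lemma 3, and the arm sizes are of order $N$ with probability tending to one. Thus every masked arm mean equals its unmasked counterpart plus $b(\omega)+o_P(N^{-1/2})$. The term $b(\omega)$ cancels from differences and variances, so $H_k-\tilde H_k=o_P(1)$. Uniform continuity gives $\pi_{k+1}-\tilde\pi_{k+1}\to0$, which completes the induction. ∎

## S3 Proofs of Auxiliary Lemmas

**Lemma 3.** *Let $a_1,\dots,a_N\in[0,1]$ have mean $\bar a$. Generate the indices $I_i$ sequentially under either sampling scheme, and let $w_i\in[-1,1]$ be determined before $I_i$ is drawn. Then*

$$
E\Big|\sum_{i=1}^Nw_i(a_{I_i}-\bar a)\Big|\le3\sqrt N\,\max_i(Ew_i^2)^{1/2}.
$$

*Proof.* Write $w=\max_i(Ew_i^2)^{1/2}$, and let $\bar a_i$ be the conditional mean of $a_{I_i}$ just before it is drawn. The martingale $\sum_iw_i(a_{I_i}-\bar a_i)$ has $L^2$ norm at most $w\sqrt N$.

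With replacement, $\bar a_i=\bar a$. Under random order, $\bar a_i$ is the mean of a simple random sample of size $N-i+1$, so $E(\bar a_i-\bar a)^2\le(N-i+1)^{-1}$. By the Cauchy–Schwarz inequality,

$$
\sum_iE|w_i(\bar a_i-\bar a)|\le w\sum_{r=1}^Nr^{-1/2}\le2w\sqrt N .
$$

Adding the two bounds proves the lemma. ∎

**Lemma 4.** *Fix $\gamma>0$. Consider a fixed allocation with $n_0+n_1=N$ and $n_0,n_1\ge\delta N/2$, and condition on $\omega\in\Omega_\gamma$. Let $\Gamma=\Gamma(n,\omega)$ be the covariance matrix of $\xi$. Uniformly over populations, sampling schemes, $n$, $\omega$ and attainable values of $\hat f$,*

$$
P_n(\hat f\mid\omega)=\left(\frac N{n_0n_1}\right)^J\{\phi(\xi;\Gamma)+o(1)\}.
$$

*The eigenvalues of $\Gamma$ lie in a fixed compact subset of $(0,\infty)$, the matrix $\Gamma$ is uniformly Lipschitz in $\omega$, and*

$$
\lambda^\top\Gamma\lambda=\hat V-h+O\big((1+|\xi|)/\sqrt N\big).
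$$

*Proof.* Condition first on $I=(I_1,\dots,I_N)$. The reports are now independent, and each takes every grid value with probability at least $\eta\gamma$. Let $m_I$ and $\Gamma_I$ be the conditional mean and covariance of $\xi$. The eigenvalues of $\Gamma_I$ are uniformly bounded above and away from zero.

For a report with probabilities $q_0,\dots,q_J$, and with $\theta_0=0$,

$$
\Big|\sum_{z=0}^Jq_ze^{\mathrm i\theta_z}\Big|^2\le1-2(\eta\gamma)^2\sum_{z=1}^J(1-\cos\theta_z).
$$

The characteristic function of the count vector in $\mathbb Z^{2J}$ therefore has modulus at most $e^{-c_0N|\theta|^2}$ on $[-\pi,\pi]^{2J}$, for a fixed $c_0>0$. On $|\theta|\le N^{-2/5}$, Taylor's formula shows that it equals the Gaussian characteristic function with the same mean and covariance, multiplied by $1+O(N|\theta|^3)$. Fourier inversion gives, uniformly,

$$
P_n(\hat f\mid\omega,I)=\left(\frac N{n_0n_1}\right)^J\{\phi(\xi-m_I;\Gamma_I)+o(1)\}. \tag{10}
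$$

The prefactor is the volume of a cell of the lattice on which $\xi$ lies.

We now average over $I$. The entries of $\Gamma_I$ are bounded multiples of sample averages of bounded scores, so $\Gamma_I-E\Gamma_I\to0$ in probability.

Under random order, every linear functional of $m_I$ is $N^{-1/2}$ times a centered total of bounded scores over the treated sample. Along any subsequence on which $\operatorname{Cov}(m_I)$ converges, Hájek's theorem and the Cramér–Wold device give a normal limit for $m_I$. With replacement, the ordinary central limit theorem does the same. The bounded-Lipschitz distance between the law of $m_I$ and $\mathcal N(0,\operatorname{Cov}(m_I))$ thus tends to zero uniformly.

The functions $\phi(\xi-\cdot\,;E\Gamma_I)$ are uniformly bounded and Lipschitz. Averaging (10) therefore gives the stated approximation, with

$$
\Gamma=E\Gamma_I+\operatorname{Cov}(m_I).
$$

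This identity also gives the eigenvalue bounds. Its first term is a quadratic polynomial in $\omega$ with bounded coefficients, and its second does not depend on $\omega$. Hence $\Gamma$ is uniformly Lipschitz in $\omega$.

Finally, let $\sigma_\ell^2$ be the variance of the arm-$\ell$ component of $q(\omega)$. By (1), (5) and the law of total variance,

$$
\lambda^\top\Gamma\lambda=N\operatorname{Var}_n(\hat\tau\mid\omega)
=\frac N{(1-\eta)^2}\left(\frac{\sigma_0^2}{n_0}+\frac{\sigma_1^2}{n_1}\right)-h+O(1/N).
$$

With replacement, the same formula follows from independence. Since $|\hat\sigma_\ell^2-\sigma_\ell^2|=O(|\xi|/\sqrt N)$, the last claim follows. ∎
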